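\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\an}{\operatorname{an}}

\title{Environment Autonomous Regression with Bounded, Separately Varying Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant regression learns the causes of a response by requiring its mechanism to be the same in all environments. We show that this requirement can be traded for a property of the joint distribution: the law of the upstream predictors, the response mechanism and the conditional law of the remaining predictors can be recombined across environments. All three factors may change, and their changes may be correlated. For closed families of densities with a positive lower envelope and an integrable upper envelope, we prove two structural results. The sets of variables at which recombination is possible are closed under intersection, and recombination in both directions is impossible if a change in one block is transmitted to the other. The direct causes are then identified without a parametric model, provided that upstream changes reach the response whenever a cause is left out. For densities bounded above and away from zero, we give quantitative versions whose constants depend only on the bound. These yield exact recovery from sufficiently accurate density estimates that cover the family. On compact model classes with uniform recombination and transmission margins, a hierarchical posterior selects the causes consistently with a fixed, sufficiently large sample size per environment.
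\end{abstract}

\section{Introduction}

Studies that collect the same variables at several sites often find a different joint distribution at each. Such differences carry causal information, because a change in one part of a system affects its descendants and leaves its ancestors alone. The standard way to extract this information is to look for predictors given which the law of the response is the same everywhere.

That search can fail for an ordinary reason. Consider hospitals that record risk factors, a clinical outcome and follow-up laboratory readings. The hospitals serve different populations and use different assays. They also differ in quality of care, so the outcome responds differently to the same risk factors. No regression need then be invariant. Yet the system still has a modular structure: any of the populations could be paired with any standard of care and any assay. We ask whether this structure alone reveals the causes of the outcome.

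\subsection{Related work}

Invariant causal prediction \citep{ICP} intersects all predictor sets that pass an invariance test. Later work developed penalized, nonparametric, Bayesian and mixed-integer procedures \citep{Fan,Gu,Wu,ZMT}. All of them assume that the response mechanism, or at least its regression function, is shared. In addition, an intersection of invariant sets need not be invariant, so there may be several minimal ones \citep{Mogensen}.

Our starting point is the work of Zhang, Shen and Zhang \citep{BEIR}. They split the joint distribution into three factors, for the causes, the response and the spurious predictors, and argue that modeling all three turns heterogeneity into evidence. Their prior treats the factors as unrelated. Their theory is Gaussian and linear, and keeps the middle factor fixed. They list richer dependence and nonlinear mechanisms as open directions.

A second literature orients edges through the autonomy of mechanisms \citep{Aldrich,Hoover}. Its modern versions assume that mechanisms change independently \citep{Ghassami,Huang,Guo,Reizinger} or sparsely \citep{Perry}. The essential step is that a wrong factorization lacks the same property, and these works obtain it from faithfulness or genericity. Montagna and Locatello \citep{Montagna} need only two auxiliary environments, for invertible structural models under invariance and faithfulness.

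That step is not automatic. Variation independence of a marginal and a conditional is the classical notion of a cut \citep{BN,EHR}. Dawid and Lauritzen \citep{DL} showed that the full Gaussian and multinomial families have cuts in every direction, and that conjugate laws make the factors independent in every direction. Such laws were characterized, among laws with positive densities, by Geiger and Heckerman \citep{GH97,GH98}. Byrne and Dawid \citep{BD} use the same symmetry in case-control studies. We borrow from them the fact that the odds ratio is a function of either conditional. Independence of supports has also been used to disentangle latent variables \citep{WJ}.

\subsection{Our approach: recombination of mechanisms}

We keep the three factors of \citep{BEIR}, let each be nonparametric and environment-specific, and assume that they can be recombined. Our main finding is that the classical symmetric examples depend on being unbounded. If all densities lie between two fixed envelopes and an upstream change is transmitted to the response, the reverse factorization \emph{cannot} be recombinable. Its failure becomes a theorem.

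The reason is visible in Bayes' rule,
\[
\text{log odds of $y$ given $x$}
=\text{marginal log odds of $y$}+\text{log likelihood ratio}.
\]
Take an environment in which the left side is extreme. If the two terms on the right vary separately, each must be extreme as well. Now change the law of $x$ and keep the response mechanism. The left side is still extreme, so the marginal log odds of $y$ cannot move. Most of our work goes into extending this observation from extreme mechanisms to all mechanisms, on general spaces and with approximate recombination.

We also prove that cuts, unlike invariant sets, are closed under intersection. There is thus a smallest cut containing the response, and under a transmission condition it contains every direct cause. When densities are bounded above and away from zero, both results are stable, with constants free of the dimension and of any smoothness. These statements need neither stochastic independence of the mechanisms nor a graph on the predictors.

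\subsection{Organization}

Section~\ref{sec:setup} gives the model and the identification theory. Section~\ref{sec:method} describes a selection procedure and a hierarchical prior. Section~\ref{sec:theory} states their guarantees and two limits, and Section~\ref{sec:discussion} concludes. All proofs are in the supplementary materials that follow.

\section{Problem Setup}
\label{sec:setup}

\subsection{Autonomous factors in a probabilistic factorization}

Write $z=(z_0,\ldots,z_d)=(y,x_1,\ldots,x_d)$ and $[d]=\{1,\ldots,d\}$. For $S\subseteq[d]$, put $S^+=S\cup\{0\}$. Each coordinate takes values in a standard Borel space. Densities are taken with respect to a product probability measure $\mu$, and equalities between them hold almost everywhere. This covers Lebesgue and counting measures after a change of reference measure. We write $p_R$ for the marginal of $z_R$, and $h(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2(\mu)}$ for the Hellinger distance.

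The environments form a nonempty $h$-closed set $\cP$ of densities. It may be the finite set of observed environments, or the support of a population from which environments are drawn. We suppose that there are sets $I_0\subseteq U_0\subseteq[d]$ such that every $p\in\cP$ factorizes as
\begin{equation}
\label{eq:factor}
p(z)=p(x_{U_0^c}\mid y,x_{U_0})\;p(y\mid x_{I_0})\;p_{U_0}(x_{U_0}).
\end{equation}
Here $U_0$ indexes the upstream predictors and $I_0$ the direct causes. Both sets are unknown. The factorization in \citep{BEIR} has $U_0=I_0$ and a middle factor common to all $p$.

\begin{definition}[Cut and defect]
For $R\subseteq[d]^+$, the recombination of $p'$ and $p$ at $R$ is the density $p'_R\,p/p_R$. It takes the marginal of $z_R$ from $p'$ and the conditional law of the other variables from $p$. The defect of $R$ is
\[
D(R)=\sup_{p,p'\in\cP}\ \inf_{p''\in\cP}h\big(p'_R\,p/p_R,\;p''\big).
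\]
We call $R$ a cut if $D(R)=0$, that is, if $\cP$ contains all recombinations at $R$.
\end{definition}

\begin{assumption}[Envelopes]
\label{a:env}
There are measurable functions $\ell>0$ and $L\in L^1(\mu)$ with $\ell\le p\le L$ for all $p\in\cP$.
\end{assumption}

Assumption~\ref{a:env} holds for Gaussian families with bounded means and covariance eigenvalues in a compact subset of $(0,\infty)$. It also holds for every finite family of positive densities. We call $\cP$ \emph{$\Lambda$-bounded} if one can take $\ell=1/\Lambda$ and $L=\Lambda$ for a constant $\Lambda$.

\begin{assumption}[Autonomy]
\label{a:aut}
The sets $U_0$ and $U_0^+$ are cuts.
\end{assumption}

Equivalently, the three factors in Eq.~\eqref{eq:factor} range over a product set. If environments are random, this restricts only the support of their law. It holds when the factors are independent, and it continues to hold after the law is reweighted by any positive function. The changes may therefore be strongly correlated.

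Some heterogeneity is also needed, since every set is a cut when $\cP$ has one member. For $K\subseteq U\subseteq[d]$, define
\begin{equation}
\label{eq:trans}
t_{U,K}(p,p')=h\Big(p_K(x_K)\!\int p(y\mid x_U)\,p'(x_{U\setminus K}\mid x_K)\,d\mu(x_{U\setminus K}),\ \ p_{K^+}\Big),
\end{equation}
and let $T_U(K)=\sup_{p,p'\in\cP}t_{U,K}(p,p')$. This \emph{transmission} measures how far the law of $y$ given $x_K$ moves when the omitted upstream predictors change and the response mechanism is held fixed.

\begin{assumption}[Transmission]
\label{a:trans}
$T_{U_0}(K)>0$ for every $K\subseteq U_0$ with $I_0\not\subseteq K$.
\end{assumption}

\begin{remark}[The Gaussian linear case]
In the model of \citep{BEIR}, Assumption~\ref{a:trans} is condition (a) of their Proposition~1. Their conditions (b) and (c), which concern sets containing spurious predictors, have no counterpart here. They do not need Assumptions~\ref{a:env} and~\ref{a:aut}, so neither result contains the other. With correlated causes and varying coefficients, Assumption~\ref{a:trans} follows from Assumption~\ref{a:aut} if, for each $j\in I_0$, some environment gives $x_j$ a nonzero coefficient and two upstream laws differ by a shift in the mean of $x_j$ alone.
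\end{remark}

\subsection{Identifiability without invariance}

Throughout, $C$ denotes a constant that depends only on $\Lambda$ and may change from line to line. In particular, it does not otherwise depend on $d$, the sample spaces or the size of $\cP$.

\begin{theorem}[Intersection of cuts]
\label{thm:int}
Let Assumption~\ref{a:env} hold, and let $R,R'\subseteq[d]^+$.
\begin{enumerate}
\item[(i)] If $R$ and $R'$ are cuts, so is $R\cap R'$.
\item[(ii)] If $\cP$ is $\Lambda$-bounded and $D(R)+D(R')\le\varepsilon$ with $0<\varepsilon\le1$, then
\[
D(R\cap R')\le C\varepsilon\log(2/\varepsilon).
\]
\end{enumerate}
\end{theorem}

Invariant sets do not have this property. In a linear chain $x_1\to x_2\to y$ where only the mean of $x_1$ changes, both $\{1\}$ and $\{2\}$ are invariant, and the empty set is not. Theorem~\ref{thm:int} is a gain from working with the joint distribution. The next theorem is our central result.

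\begin{theorem}[Recombination is one-way]
\label{thm:oneway}
Let Assumption~\ref{a:env} hold, and let $K\subseteq U\subseteq[d]$.
\begin{enumerate}
\item[(i)] If $U$ and $K^+$ are both cuts, then $T_U(K)=0$.
\item[(ii)] If $\cP$ is $\Lambda$-bounded, then
\[
T_U(K)^2\le C\,\{D(U)+D(K^+)\}.
\]
\end{enumerate}
\end{theorem}

Given $x_K$, a cut at $U$ places $x_{U\setminus K}$ before the response, and a cut at $K^+$ places it after. Theorem~\ref{thm:oneway} shows that the two orders are compatible only when nothing is transmitted. In the bounded case, if one order is exactly recombinable and transmits an amount $\delta$, the other has defect at least $\delta^2/C$.

\begin{theorem}[Identifiability of the causes]
\label{thm:ident}
Under Assumption~\ref{a:env}, there is a smallest cut containing $0$. Denote it by $U_*^+$.
\begin{enumerate}
\item[(i)] If Assumption~\ref{a:aut} also holds, then $U_*\subseteq U_0$, the set $U_*$ is a cut, and $T_{U_0}(U_*)=0$.
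\item[(ii)] Under Eq.~\eqref{eq:factor} and Assumptions~\ref{a:env}--\ref{a:trans}, we have $I_0\subseteq U_*$ and
\[
I_0=\big\{j\in U_*:\ p(y\mid x_{U_*})\text{ depends on $x_j$ for some }p\in\cP\big\}.
\]
Hence $\cP$ determines $I_0$ and the response mechanism of every environment.
\end{enumerate}
\end{theorem}

Part (i) needs no heterogeneity condition. It excludes every downstream predictor, including one whose relation to the response is perfectly stable. Part (ii) recovers the causes even when no conditional law of the response is invariant.

The same argument applies at every node of a directed acyclic graph. Let $\an(j)$ be the set of proper ancestors of node $j$. A set is ancestral if it contains the ancestors of all its members.

\begin{corollary}[Identifiability of a causal graph]
\label{cor:dag}
Let Assumption~\ref{a:env} hold. Suppose that all members of $\cP$ factorize along a directed acyclic graph, and that $\cP$ is closed under replacing one factor of a member by the corresponding factor of another. Suppose also that $T_{\an(j)}(K)>0$, computed with $z_j$ as the response, for every $j$ and every ancestral $K\subsetneq\an(j)$. Then the cuts are exactly the ancestral sets. If each factor depends on each of its parents in some environment, then $\cP$ determines the graph.

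In a linear Gaussian model, the transmission condition holds if every edge has a nonzero coefficient in some environment and, for every node, two members of $\cP$ differ only in its noise variance.
\end{corollary}

The last statement permits exact cancellation between directed paths.

\section{Environment Autonomous Regression}
\label{sec:method}

\subsection{Screening and refinement}

Let $\hat\cP=\{\hat p^{(1)},\ldots,\hat p^{(E)}\}$ be density estimates for $E$ environments, and let $\hat D$ be the defect computed with $\hat\cP$ in place of $\cP$. Algorithm~\ref{alg} intersects the accepted sets, as in \citep{ICP}, and then removes irrelevant predictors, as in the refinement step of \citep{BEIR}.

\begin{algorithm}[htbp]
\caption{Selection by recombination}
\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Estimates $\hat\cP$ and a threshold $\tau>0$.
\State Screening: set $\hat U=\bigcap\{S\subseteq[d]:\hat D(S^+)\le\tau\}$.
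\State Refinement: let $\hat I$ be the set of $j\in\hat U$ such that
\[
\max_{e\le E}\big\|\hat p^{(e)}(y\mid x_{\hat U})-\hat p^{(e)}(y\mid x_{\hat U\setminus\{j\}})\big\|_{L^2(\mu)}>\tau .
\]
\Statex \textbf{Return} $\hat I$.
\end{algorithmic}
\end{algorithm}

\subsection{Hierarchical prior}
\label{sec:prior}

When each environment is too small for density estimation, we model the law of the environments. Fix an $h$-compact class $\cF$ of densities with envelopes as in Assumption~\ref{a:env} and $\int L\log(L/\ell)\,d\mu<\infty$. Gaussian families with compact parameter sets qualify. So do closed H\"older balls of densities on a cube with a common positive lower bound.

Fix $c_0\in(0,1]$ and $\delta>0$. For $I\subseteq U\subseteq[d]$, let $\cM(U,I)$ be the set of probability laws $\rho$ on $\cF$ such that, for independent draws $p,p',p''$ from $\rho$:
\begin{enumerate}
\item[(M1)] the law of $p_U(x_U)\,p'(y\mid x_U)\,p''(x_{U^c}\mid y,x_U)$ is at most $\rho/c_0$;
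\item[(M2)] $p(y\mid x_U)=p(y\mid x_I)$ almost surely;
\item[(M3)] $\mathbb E\,t_{U,K}(p,p')\ge\delta$ for every $K\subseteq U$ with $I\not\subseteq K$.
\end{enumerate}
Condition (M1) says that the joint law of the three factors is at least $c_0$ times the product of its marginals. The case $c_0=1$ is independence.

Let $\Pi$ be a prior on triples $(U,I,\rho)$ with $\rho\in\cM(U,I)$. Each environment independently draws a density from $\rho$ and then $n$ independent observations from that density. The data $\mathcal D$ are thus $E$ independent blocks with density
\[
f_{\rho,n}=\int p^{\otimes n}\,d\rho(p).
\]

\section{Theoretical Guarantees}
\label{sec:theory}

\subsection{Recovery under approximate autonomy}

\begin{theorem}[Stable recovery]
\label{thm:finite}
Let $0<\varepsilon\le1$, and let $\cP$ and $\hat\cP$ be $\Lambda$-bounded and within Hausdorff distance $\varepsilon$ in the metric $h$. Suppose that Eq.~\eqref{eq:factor} holds and $\max\{D(U_0),D(U_0^+)\}\le\varepsilon$. There are constants $C_1,c_1>0$, depending only on $\Lambda$, such that Algorithm~\ref{alg} with $\tau=C_1\varepsilon$ has the following properties.
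\begin{enumerate}
\item[(i)] $\hat I\subseteq\hat U\subseteq U_0$.
\item[(ii)] If $T_{U_0}(K)\ge\delta$ for every $K\subseteq U_0$ with $I_0\not\subseteq K$, where $0<\delta\le1$, and if $\varepsilon\log(2/\varepsilon)\le c_1\delta^2$, then $\hat I=I_0$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:finite} is deterministic, and it converts directly into a sampling bound. Suppose that environments are drawn independently from a law with support $\cP$, which gives mass at least $m$ to each open ball of radius $\varepsilon/4$ centered in $\cP$. A maximal $\varepsilon/2$-separated set then has at most $1/m$ points. With probability at least $1-m^{-1}e^{-mE}$, the sample meets the ball around each of them. The Hausdorff condition follows if every density is estimated to within $\varepsilon/4$.

\subsection{Posterior behavior with a fixed sample size per environment}

\begin{theorem}[Posterior selection consistency]
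\label{thm:post}
In the setting of Section~\ref{sec:prior}, there is a finite $n_0=n_0(\cF,c_0,\delta)$ with the following property. Fix $n\ge n_0$. Let the data be generated by $\rho_0\in\cM(U_0,I_0)$, and suppose that $\Pi$ gives positive mass to every weak neighborhood of $\rho_0$. Then there is $c>0$ such that, almost surely,
\[
\Pi(I=I_0\mid\mathcal D)\ge1-e^{-cE}\qquad\text{for all sufficiently large }E.
\]
\end{theorem}

Since $n$ stays fixed, Theorem~\ref{thm:post} does not rely on estimating any single environment consistently. The evidence for $I_0$ comes from the pattern of variation across environments.

\subsection{Limits of identification}

\begin{proposition}
\label{prop:limits}
\begin{enumerate}
\item[(i)] The family of all nondegenerate Gaussian laws on $\mathbb R^{d+1}$ satisfies Eq.~\eqref{eq:factor} and Assumptions~\ref{a:aut} and~\ref{a:trans} for every choice of $I_0=U_0$.
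\item[(ii)] Let $d=1$, with $x$ and $y$ binary. For every $n$, there are two finitely supported environment laws with the same $f_{\rho,n}$, one with $I_0=\{1\}$ and one with $I_0=\emptyset$. Both have independent factors, and both supports satisfy Assumptions~\ref{a:env}--\ref{a:trans}.
\end{enumerate}
\end{proposition}

Part (i) restates the symmetry noted in \citep{DL}, and shows that Theorem~\ref{thm:ident} fails if Assumption~\ref{a:env} is simply dropped. Part (ii) shows that $n_0$ cannot be a universal constant. By contrast, two observations per environment suffice under the independence and faithfulness assumptions of \citep{Guo}.

\section{Discussion}
\label{sec:discussion}

Heterogeneity can identify the causes of a response even when the response mechanism changes too. It is enough that the densities have common envelopes, that the three factors can be recombined, and that upstream changes are transmitted. The factors may have any functional form, with arbitrary dependence within the upstream block and within the downstream block.

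The results have limits. First, recombination asks for a rich collection of environments. Covering a product family typically takes a number of environments exponential in the number of varying parameters. Second, Algorithm~\ref{alg} examines all subsets, and we make no claim of computational efficiency or empirical performance. Third, the explicit bounds require bounded densities. Gaussian models are covered by the exact identification results and by Theorem~\ref{thm:post}, whose $n_0$ is not explicit. Finally, we do not know whether the square in Theorem~\ref{thm:oneway}(ii) can be removed.

\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

We use two elementary facts repeatedly. Marginalization contracts $h$ and the $L^2(\mu)$ distance. On functions bounded between fixed powers of $\Lambda$, the $L^2(\mu)$ distances between the functions, their square roots and their logarithms are equivalent up to factors $C$. Hence marginals, conditionals and recombinations are $C$-Lipschitz functions of $\Lambda$-bounded densities.

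\section{Proof of Theorem~\ref{thm:int}}

Put $K=R\cap R'$, fix $p,p'\in\cP$, and let $F=p'/p\in L^1(p)$. Let $Q_R$ be conditional expectation given $z_R$ under $p$. For any density $f$,
\begin{equation}
\label{eq:markov}
f_R\,p/p_R=p\,Q_R(f/p).
\end{equation}
Define $f_k=p\,(Q_RQ_{R'})^kF$. The recombination of $p'$ and $p$ at $K$ is $p\,Q_KF$.

\emph{Part (i).} By Eq.~\eqref{eq:markov} and induction, $f_k\in\cP$. Von Neumann's theorem \citep{vN} states that the powers of a product of two orthogonal projections converge strongly to the projection onto the intersection of their ranges.

We claim that this intersection in $L^2(p)$ consists of the functions of $z_K$. Suppose that $g(z_R)=g'(z_{R'})$ almost surely under $p$. As $p>0$, the equality holds $\mu$-almost everywhere. Apply $\arctan$ and integrate over $z_{R\setminus R'}$ under the product measure $\mu$. The right side is unchanged and the left side becomes a function of $z_K$, which proves the claim.

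Thus $(Q_RQ_{R'})^k\to Q_K$ strongly on $L^2(p)$. All these operators are contractions on $L^1(p)$, in which $L^2(p)$ is dense, so the convergence also holds there. Hence $f_k\to p\,Q_KF$ in $L^1(\mu)$. The limit lies in $\cP$ because $\cP$ is closed.

\emph{Part (ii).} The map in Eq.~\eqref{eq:markov} is a Markov operator, so it contracts $h$. It sends $\cP$ to within distance $D(R)$ of $\cP$. By induction, $f_k$ is within $k\varepsilon$ of $\cP$.

We have $p_{R\cup R'}\,p_K\ge\Lambda^{-4}p_R\,p_{R'}$. Given $z_K$, the law of $(z_{R\setminus K},z_{R'\setminus K})$ is therefore a mixture of the product of its marginals, with weight $\Lambda^{-4}$, and another coupling of the same marginals. Let $g(z_R)$ and $g'(z_{R'})$ have conditional mean zero given $z_K$. The Cauchy--Schwarz inequality gives
\[
|\langle g,g'\rangle_{L^2(p)}|\le(1-\Lambda^{-4})\,\|g\|_{L^2(p)}\|g'\|_{L^2(p)}.
\]
So $(Q_R-Q_K)(Q_{R'}-Q_K)=Q_RQ_{R'}-Q_K$ has norm at most $1-\Lambda^{-4}$. Its $k$th power is $(Q_RQ_{R'})^k-Q_K$. Since $F$ and its iterated conditional expectations lie in $[\Lambda^{-2},\Lambda^2]$,
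\[
h(f_k,\,p\,Q_KF)\le C(1-\Lambda^{-4})^k .
\]
Taking $k=\lceil\Lambda^4\log(2/\varepsilon)\rceil$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:oneway}}

The theorem is a nonlinear relative of the fact that $M$-projections of a Banach space commute \citep{HWW}. We first introduce log-odds coordinates, then prove a stability lemma, and finally give the extremal argument.

\subsection{Log-odds coordinates}

Put $w=x_K$, $u=x_{U\setminus K}$ and $v=y$. For $p\in\cP$, factorize the conditional density of $(u,v)$ given $w$ in both orders:
\[
\pi(u,v)=a(u)\,q(v\mid u)=b(v)\,r(u\mid v).
\]
The argument $w$ is suppressed. Let $\bar u$ and $\bar v$ be second copies of $u$ and $v$, and define the following functions of $(w,u,\bar u,v,\bar v)$:
\begin{align*}
\xi&=\log\frac{a(u)}{a(\bar u)},&
\phi&=\log\frac{q(v\mid u)}{q(v\mid\bar u)},&
A&=\xi+\phi=\log\frac{r(u\mid v)}{r(\bar u\mid v)},\\
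\eta&=\log\frac{b(v)}{b(\bar v)},&
\psi&=\log\frac{r(u\mid v)}{r(u\mid\bar v)},&
B&=\eta+\psi=\log\frac{q(v\mid u)}{q(\bar v\mid u)},
\end{align*}
\[
\gamma=\log\frac{\pi(u,v)\,\pi(\bar u,\bar v)}{\pi(u,\bar v)\,\pi(\bar u,v)} .
\]
The triple $(B,\phi,\gamma)$ is determined by $q$, and the triple $(A,\psi,\gamma)$ by $r$. Coordinates carry the same decoration as their density. For example, $\eta'$ and $\eta_0$ belong to $p'$ and $p_0$.

Each coordinate is a signed sum of logarithms of marginals of $p$. By Assumption~\ref{a:env}, all of them are bounded in absolute value by one almost everywhere finite function $H$. Let $\nu$ be the probability measure with density proportional to $(1+H^2)^{-1}$ relative to the product reference measure. In the $\Lambda$-bounded case take $H$ constant, so that $\nu$ is the product measure itself. Norms and inner products in this section are those of $L^2(\nu)$. All coordinates have norm at most some $M\in[1,\infty)$, with $M\le C$ in the bounded case.

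We shall use the following two properties, with a tolerance $\kappa>0$. For all $p,p'\in\cP$:
\begin{enumerate}
\item[(R1)] some member of $\cP$ has $\xi$ within $\kappa$ of that of $p$, and each of $B,\phi,\gamma$ within $\kappa$ of that of $p'$;
\item[(R2)] some member of $\cP$ has $\eta$ within $\kappa$ of that of $p$, and each of $A,\psi,\gamma$ within $\kappa$ of that of $p'$.
\end{enumerate}
Recombination at $U$ pairs $a$ with $q'$, and recombination at $K^+$ pairs $b$ with $r'$. In part (i) of the theorem, (R1) and (R2) therefore hold for every $\kappa>0$. In part (ii), they hold with $\kappa=C\varepsilon$ for any $\varepsilon$ with $D(U)+D(K^+)<\varepsilon<3$.

\subsection{Stability of a coupling}

A joint density is determined by its marginals and its odds ratio. This is classical \citep{Csiszar}, and Lipschitz versions are known \citep{CL}. We prove the form that we need.

\begin{lemma}
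\label{lem:stab}
There is a nondecreasing function $\omega$, with $\omega(\sigma)\to0$ as $\sigma\to0$, such that for all $p,p'\in\cP$,
\[
\max\{\|\phi-\phi'\|,\|\psi-\psi'\|\}
\le\omega\big(\|\xi-\xi'\|+\|\eta-\eta'\|+\|\gamma-\gamma'\|\big).
\]
If $\cP$ is $\Lambda$-bounded, one can take $\omega(\sigma)=C_0\sigma$, where $C_0\ge1$ depends only on $\Lambda$.
\end{lemma}

\begin{proof}
Let $f=\log(\pi/\pi')$. Then
\[
\phi-\phi'=f(u,v)-f(\bar u,v)-(\xi-\xi'),
\]
and similarly for $\psi-\psi'$. It therefore suffices to control $f$. We have
\begin{gather}
1/a(u)=\int e^{-\xi}\,d\mu(\bar u),\qquad 1/b(v)=\int e^{-\eta}\,d\mu(\bar v),\label{eq:recover}\\
f(u,v)=f_1(u)+f_2(v)+(\gamma-\gamma'),\label{eq:split}
\end{gather}
where $f_1(u)=f(u,\bar v)-f(\bar u,\bar v)$ and $f_2(v)=f(\bar u,v)$.

\emph{Bounded case.} Eq.~\eqref{eq:recover} gives $\|a-a'\|\le C\|\xi-\xi'\|$ and $\|b-b'\|\le C\|\eta-\eta'\|$. Averaging Eq.~\eqref{eq:split} over $(\bar u,\bar v)$ gives $f=g_1(w,u)+g_2(w,v)+g_3$, with $\|g_1\|\le2\|f\|$, $\|g_2\|\le\|f\|$ and $\|g_3\|\le\|\gamma-\gamma'\|$. Hence
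\begin{align*}
\|f\|^2&\le C\langle\pi-\pi',f\rangle
=C\big(\langle a-a',g_1\rangle+\langle b-b',g_2\rangle+\langle\pi-\pi',g_3\rangle\big)\\
&\le C\|f\|\big(\|\xi-\xi'\|+\|\eta-\eta'\|+\|\gamma-\gamma'\|\big).
\end{align*}

\emph{General case.} Take any sequence of pairs $(p,p')$ along which $\xi-\xi'$, $\eta-\eta'$ and $\gamma-\gamma'$ tend to zero in norm. We suppress the index. It suffices to show that $\phi-\phi'$ and $\psi-\psi'$ tend to zero along a subsequence, so we may assume that the three differences converge almost everywhere.

For almost every $w$, the densities $\pi$, $a$ and $b$ have positive lower envelopes and integrable upper envelopes. Eq.~\eqref{eq:recover} and dominated convergence give $\int|a-a'|\to0$ and $\int|b-b'|\to0$ for almost every $w$. Fix $(w,\bar u,\bar v)$ outside a null set. By Eq.~\eqref{eq:split},
\begin{multline*}
\iint(\pi-\pi')\{\arctan f_1+\arctan(f-f_1)\}\,d\mu(u)\,d\mu(v)\\
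\le2\int|a-a'|+2\int|b-b'|+\iint|\pi-\pi'|\min\{4,|\gamma-\gamma'|\}.
\end{multline*}
Here we replaced $\arctan(f-f_1)$ by $\arctan f_2$, at the cost of the last term, and integrated out one variable in each remaining term. The right side tends to zero by dominated convergence.

Both factors in the left integrand have the sign of $f$. By the mean value theorem, their product is at least
\[
\frac{\min(\pi,\pi')}{1+(|f_1|+|f|)^2}\;f^2 .
\]
The envelopes bound the coefficient of $f^2$ below by a positive function that does not depend on the pair. Hence $f\to0$ in measure for almost every $w$, and so jointly in $(w,u,v)$. It follows that $\phi-\phi'$ and $\psi-\psi'$ tend to zero in $\nu$-measure. They are dominated by $2H\in L^2(\nu)$, so they tend to zero in norm.
\end{proof}

\subsection{The extremal argument}

Fix $p_0\in\cP$ and $\lambda\ge1$. For $t\in L^2(\nu)$ with $\|t\|\le1$, let
\[
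G_t(g)=\langle t,g\rangle+\frac{\|g\|^2}{4M}.
\]
This function is $3$-Lipschitz on the ball of radius $3M$. Maximizing it is a form of the farthest-point device \citep{Edelstein}. Choose $p_t\in\cP$ that maximizes
\[
G_t(B)-\lambda\|\gamma-\gamma_0\|
\]
to within $\kappa$. Likewise, for $\|s\|\le1$, choose $p^s\in\cP$ that maximizes $G_s(A)-\lambda\|\gamma-\gamma_0\|$ to within $\kappa$. Let $\mathcal X$ be the set of all $p_t$ and $p^s$, and define
\[
\mathcal N=\{p\in\cP:\|\gamma-\gamma_0\|\le\kappa\},\qquad
\Delta=\sup_{p\in\mathcal X,\ p'\in\mathcal N}\max\{\|\phi-\phi'\|,\|\psi-\psi'\|\}.
\]
Then $p_0\in\mathcal N$ and $\Delta\le2M$. We shall show that $\Delta$ is small. Each statement about $p_t$ below has a mirror image for $p^s$, obtained by exchanging $(\eta,\psi,B)$ with $(\xi,\phi,A)$ and (R2) with (R1).

For any $p,p'\in\cP$, property (R2) supplies a member whose $B$ is within $2\kappa$ of $\eta+\psi'$ and whose $\gamma$ is within $\kappa$ of $\gamma'$. Comparing this member with $p_t$ gives
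\begin{equation}
\label{eq:key}
G_t(\eta+\psi')-\lambda\|\gamma'-\gamma_0\|
\le G_t(B_t)-\lambda\|\gamma_t-\gamma_0\|+8\lambda\kappa .
\end{equation}

\emph{Step 1: extreme mechanisms transmit almost nothing.} Let $\tilde p\in\cP$ satisfy $\|\tilde B-B_t\|\le\kappa$ and $\|\tilde\gamma-\gamma_t\|\le\kappa$, and put $\zeta=\tilde\eta-\eta_t$. Then
\[
\tilde\eta+\psi_t=B_t+\zeta,\qquad \eta_t+\tilde\psi=\tilde B-\zeta .
\]
Apply Eq.~\eqref{eq:key} to $(p,p')=(\tilde p,p_t)$ and to $(p,p')=(p_t,\tilde p)$. This gives
\[
G_t(B_t+\zeta)\le G_t(B_t)+8\lambda\kappa,\qquad
G_t(B_t-\zeta)\le G_t(B_t)+12\lambda\kappa .
\]
The two left sides sum to $2G_t(B_t)+\|\zeta\|^2/(2M)$. With $\theta=\sqrt{40M\lambda\kappa}$, we obtain
\begin{equation}
\label{eq:step1}
\|\tilde\eta-\eta_t\|\le\theta,\qquad\|\tilde\psi-\psi_t\|\le\theta+\kappa .
\end{equation}

\emph{Step 2: extreme mechanisms bound the members of $\mathcal N$.} For every $g$, we have $G_t(B_t+g)-G_t(B_t)\ge\langle t,g\rangle-\|g\|/2$. Let $p'\in\mathcal N$, and apply Eq.~\eqref{eq:key} to $(p_t,p')$. Since $\eta_t+\psi'=B_t+(\psi'-\psi_t)$,
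\begin{equation}
\label{eq:step2}
\langle t,\psi'-\psi_t\rangle+\lambda\|\gamma_t-\gamma_0\|\le\Delta/2+9\lambda\kappa .
\end{equation}
The inner product is at least $-\Delta$. Together with the mirror statement, this shows that
\begin{equation}
\label{eq:gamma}
\|\gamma-\gamma_0\|\le9\kappa+2\Delta/\lambda\qquad\text{for every }p\in\mathcal X.
\end{equation}

\emph{Step 3: all members of $\mathcal X$ have almost the same $\phi$ and $\psi$.} Fix $s$ and $t$. By (R1), choose $\tilde p$ with $\tilde\xi$ within $\kappa$ of $\xi^s$, and $\tilde B,\tilde\phi,\tilde\gamma$ within $\kappa$ of $B_t,\phi_t,\gamma_t$. By (R2), choose $\check p$ with $\check\eta$ within $\kappa$ of $\eta_t$, and $\check A,\check\psi,\check\gamma$ within $\kappa$ of $A^s,\psi^s,\gamma^s$.

Eq.~\eqref{eq:step1} applies to $\tilde p$. Its mirror image gives $\|\check\xi-\xi^s\|\le\theta$ and $\|\check\phi-\phi^s\|\le\theta+\kappa$. Using also Eq.~\eqref{eq:gamma},
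\[
\|\tilde\xi-\check\xi\|\le\theta+\kappa,\qquad
\|\tilde\eta-\check\eta\|\le\theta+\kappa,\qquad
\|\tilde\gamma-\check\gamma\|\le20\kappa+4\Delta/\lambda .
\]
Apply Lemma~\ref{lem:stab} to $\tilde p$ and $\check p$. The triangle inequality then gives
\[
\max\{\|\phi_t-\phi^s\|,\|\psi_t-\psi^s\|\}
\le\Gamma:=\theta+2\kappa+\omega(2\theta+22\kappa+4\Delta/\lambda).
\]
This holds for all $s$ and $t$. Hence any two members of $\mathcal X$ differ by at most $2\Gamma$ in $\phi$, and by at most $2\Gamma$ in $\psi$.

\emph{Step 4: the bound on $\Delta$.} Let $p\in\mathcal X$ and $p'\in\mathcal N$. Choose $t$ in the unit ball with $\langle t,\psi'-\psi\rangle=\|\psi'-\psi\|$. By Step~3 and Eq.~\eqref{eq:step2},
\[
\|\psi'-\psi\|\le\langle t,\psi'-\psi_t\rangle+2\Gamma\le\Delta/2+9\lambda\kappa+2\Gamma .
\]
The mirror argument gives the same bound for $\|\phi'-\phi\|$. Taking the supremum and rearranging,
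\begin{equation}
\label{eq:Delta}
\Delta\le18\lambda\kappa+4\theta+8\kappa+4\,\omega(2\theta+22\kappa+4\Delta/\lambda).
\end{equation}

\emph{Conclusion of part (i).} Let $p'\in\cP$, and let $p_1\in\cP$ be the recombination of $p'$ and $p_0$ at $U$. Then $q_1=q_0$, so $B_1=B_0$ and $\gamma_1=\gamma_0$. Both $p_0$ and $p_1$ lie in $\mathcal N$, and therefore
\[
\|\eta_1-\eta_0\|=\|\psi_1-\psi_0\|\le2\Delta .
\]
The left side does not depend on $\kappa$ or $\lambda$. Bound $\Delta$ by $2M$ inside $\omega$ in Eq.~\eqref{eq:Delta}, take $\kappa=\lambda^{-2}$, and let $\lambda\to\infty$. This gives $\eta_1=\eta_0$, so $b_1=b_0$ by Eq.~\eqref{eq:recover}. Since $b_1=\int q_0\,a'\,d\mu(u)$, we have $t_{U,K}(p_0,p')=0$.

\emph{Conclusion of part (ii).} Take $\lambda=32C_0$ and $\kappa=C\varepsilon$. The term in $\Delta$ on the right of Eq.~\eqref{eq:Delta} is then $\Delta/2$, so $\Delta\le C\sqrt\varepsilon$. Let $p_1\in\cP$ be within $\varepsilon$ of the recombination of $p'$ and $p_0$ at $U$. Then $p_1\in\mathcal N$ and $\|B_1-B_0\|\le\kappa$, so
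\[
\|b_1-b_0\|\le C\|\eta_1-\eta_0\|\le C(\kappa+2\Delta)\le C\sqrt\varepsilon .
\]
Also $\|b_1-\int q_0\,a'\,d\mu(u)\|\le C\varepsilon$. Hence $t_{U,K}(p_0,p')\le C\sqrt\varepsilon$. Let $\varepsilon$ decrease to $D(U)+D(K^+)$, and take the supremum over $p_0$ and $p'$. \qed

\section{Proofs of Theorem~\ref{thm:ident} and Corollary~\ref{cor:dag}}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
The full set $[d]^+$ is a cut. By Theorem~\ref{thm:int}(i), the intersection $U_*^+$ of all cuts containing $0$ is a cut. Under Assumption~\ref{a:aut} it is contained in $U_0^+$, and $U_*=U_*^+\cap U_0$ is a cut. Theorem~\ref{thm:oneway}(i) gives $T_{U_0}(U_*)=0$. This proves (i).

Assumption~\ref{a:trans} now forces $I_0\subseteq U_*$. By Eq.~\eqref{eq:factor}, $p(y\mid x_{U_*})=p(y\mid x_{I_0})$, which does not depend on $x_j$ for $j\notin I_0$. Suppose that, for some $j\in I_0$, it did not depend on $x_j$ for any $p\in\cP$. Then Eq.~\eqref{eq:trans} would give $T_{U_0}(U_0\setminus\{j\})=0$, contrary to Assumption~\ref{a:trans}.
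\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dag}]
Recombination at an ancestral set replaces the factors of its members, so every ancestral set is a cut. Suppose that a cut $R$ is not ancestral. Let $j$ be the first member of $R$, in a topological order, with $\an(j)\not\subseteq R$. By this choice, $K=R\cap\an(j)$ is an ancestral proper subset of $\an(j)$. The set $K\cup\{j\}=R\cap(\an(j)\cup\{j\})$ is a cut by Theorem~\ref{thm:int}(i). Theorem~\ref{thm:oneway}(i), with $z_j$ as the response, gives $T_{\an(j)}(K)=0$. This is a contradiction.

Thus $\an(j)\cup\{j\}$ is the smallest cut containing $j$. If each factor depends on each parent in some environment, the parents of $j$ are the variables on which $p(z_j\mid z_{\an(j)})$ depends for some $p\in\cP$.

For the Gaussian statement, let $i$ be the last node of $\an(j)\setminus K$ in a topological order. An intermediate node on a directed path from $i$ to $j$ cannot lie in $K$, because $K$ is ancestral. It cannot lie outside $K$, by the choice of $i$. So the edge $i\to j$ is the only such path. Take two members of $\cP$ that differ only in the noise variance $\sigma_i^2$. Replace the factor of $j$ in both by one whose coefficient $\beta_{ji}$ is nonzero. Then $\operatorname{Var}(z_j\mid z_K)$ equals $\beta_{ji}^2\sigma_i^2$ plus terms common to the two members, so the transmission is positive.
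\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}

Recombination is $C$-Lipschitz, so $|\hat D(R)-D(R)|\le C\varepsilon$ for every $R$. For $C_1$ large enough, $U_0$ is accepted in the screening step. This proves (i).

For (ii), let $S$ be any accepted set. Then $D(S^+)\le C\varepsilon$. If $c_1$ is small enough, then $D(S^+)+D(U_0^+)\le1$, and Theorem~\ref{thm:int}(ii) gives
\[
D\big((S\cap U_0)^+\big)\le C\varepsilon\log(2/\varepsilon).
\]
By Theorem~\ref{thm:oneway}(ii),
\[
T_{U_0}(S\cap U_0)^2\le C\varepsilon\log(2/\varepsilon)\le Cc_1\delta^2<\delta^2
\]
for small $c_1$. Hence $I_0\subseteq S$, and so $I_0\subseteq\hat U\subseteq U_0$.

For $j\in\hat U$, let
\[
W_j=\sup_{p\in\cP}\|p(y\mid x_{\hat U})-p(y\mid x_{\hat U\setminus\{j\}})\|_{L^2(\mu)}.
\]
The statistic in the refinement step is within $C\varepsilon$ of $W_j$. This constant does not involve $C_1$, and we take $C_1$ to exceed it. If $j\notin I_0$, both conditionals equal $p(y\mid x_{I_0})$. Then $W_j=0$, and $j$ is removed.

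If $j\in I_0$, put $K=U_0\setminus\{j\}$. For $p,p'\in\cP$, the function $g=p'(x_j\mid x_K)-p(x_j\mid x_K)$ is bounded by $\Lambda^2$ and integrates to zero in $x_j$. Therefore
\[
\int p(y\mid x_{U_0})\,g\,d\mu(x_j)
=\int\{p(y\mid x_{\hat U})-p(y\mid x_{\hat U\setminus\{j\}})\}\,g\,d\mu(x_j).
\]
It follows that $\delta\le T_{U_0}(K)\le CW_j$. Since $\varepsilon\le2c_1\delta$, the statistic exceeds $C_1\varepsilon$ when $c_1$ is small, and $j$ is kept. \qed

\section{Proof of Theorem~\ref{thm:post}}

\emph{Step 1: the classes are compact.} Forming a density from marginals and conditionals of positive densities is continuous in $L^1$. Indeed, along subsequences all marginals converge almost everywhere, and Scheff\'e's lemma applies. Thus the three-factor recombination in (M1) is continuous on $\cF^3$, and $t_{U,K}$ is bounded and continuous on $\cF^2$. The densities satisfying the identity in (M2) form a closed set.

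Condition (M1) can be tested against bounded nonnegative continuous functions. All three conditions are therefore preserved under weak limits of $\rho$. Since $\cF$ is compact, each $\cM_I=\bigcup_{U\supseteq I}\cM(U,I)$ is weakly compact.

\emph{Step 2: the classes are disjoint.} Let $\rho\in\cM(U,I)$ have support $\cP$. By continuity, the recombination of any three points of $\cP$ lies in the support of the law in (M1). That support is contained in $\cP$, so $U$ and $U^+$ are cuts. Condition (M2) gives Eq.~\eqref{eq:factor} on $\cP$, and (M3) gives Assumption~\ref{a:trans}. By Theorem~\ref{thm:ident}, $\rho$ determines $I$.

\emph{Step 3: a finite $n$ separates them.} The map $p\mapsto p^{\otimes n}$ is continuous from the compact set $\cF$ into $L^1$. By a partition of unity, it is a uniform limit of finite sums of fixed densities with continuous coefficients. Hence $\rho\mapsto f_{\rho,n}$ is continuous from the weak topology into $L^1$.

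The density $f_{\rho,n}$ determines $\int\prod_{i\le n}(\int g_i\,p\,d\mu)\,d\rho(p)$ for all bounded $g_1,\ldots,g_n$. By the Stone--Weierstrass theorem, the sequence $(f_{\rho,n})_{n\ge1}$ determines $\rho$. For $I\ne I'$, the sets
\[
\{(\rho,\rho')\in\cM_I\times\cM_{I'}:f_{\rho,n}=f_{\rho',n}\}
\]
are compact and decrease in $n$. By Step~2, their intersection is empty. They are therefore empty for all $n\ge n_0$, where $n_0$ can be taken common to the finitely many pairs $(I,I')$.

\emph{Step 4: the posterior concentrates.} We use Schwartz's theorem \citep{Schwartz,GvdV} in the following form. Suppose that, for independent and identically distributed data, the prior gives positive mass to every Kullback--Leibler neighborhood of the true density. Suppose also that the truth can be tested against a set of alternatives with uniformly exponentially small errors. Then the posterior mass of that set decays exponentially, almost surely.

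Fix $n\ge n_0$. The set $\{f_{\rho,n}:\rho\in\cM_I,\ I\ne I_0\}$ is compact in total variation and does not contain $f_{\rho_0,n}$. If it is nonempty, let $3\sigma>0$ be its distance from $f_{\rho_0,n}$, and cover it by finitely many balls of radius $\sigma$ centered in the set. For each ball there is an event whose probability under every member of the ball exceeds its true probability by at least $2\sigma$. Hoeffding's inequality for the frequencies of these events gives the required tests.

Finally, $f_{\rho_0,n}\le L^{\otimes n}$, and
\[
|\log(f_{\rho_0,n}/f_{\rho,n})|\le\sum_{i\le n}\log(L/\ell)(z^{(i)}),
\]
where $z^{(1)},\ldots,z^{(n)}$ are the observations in a block. Since $\int L\log(L/\ell)\,d\mu<\infty$, dominated convergence shows that the Kullback--Leibler divergence tends to zero as $\rho\to\rho_0$ weakly. The prior condition follows. \qed

\section{Proof of Proposition~\ref{prop:limits}}

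(i) A Gaussian marginal combined with a Gaussian linear conditional is Gaussian, so every set is a cut. Eq.~\eqref{eq:factor} is the chain rule when $I_0=U_0$. For $K\subsetneq U_0$, choose $j\in U_0\setminus K$, give $x_j$ a nonzero regression coefficient and shift its mean. This shows that $T_{U_0}(K)>0$.

(ii) Start from the uniform law on $2\times2$ probability tables. Under this law, $P(x=1)$, $P(y=1\mid x=0)$ and $P(y=1\mid x=1)$ are independent. The first is $\operatorname{Beta}(2,2)$ and the other two are uniform. The probability of any sample of size $n$ is a polynomial of degree at most $n$ in each of these parameters.

Replace each of the three laws by its Gauss quadrature rule with $n+1$ nodes. The nodes lie in $(0,1)$, the weights are positive, and all moments up to order $2n+1$ are preserved. The resulting product law thus has the same $f_{\rho,n}$ as the uniform law. Its support is a finite family of positive tables, and it satisfies Assumption~\ref{a:aut} with $U_0=I_0=\{1\}$. Each parameter takes at least two values, so $T_{\{1\}}(\emptyset)>0$.

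Repeat the construction with $x$ and $y$ exchanged. The second law again has the same $f_{\rho,n}$ as the uniform law. It satisfies Assumptions~\ref{a:env} and~\ref{a:aut} with $U_0=I_0=\emptyset$, for which Assumption~\ref{a:trans} is vacuous. \qed

\end{document}
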